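# Optimal Monitoring Durations in Partitioned Environments: Convex for One Visit, NP-Hard for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows a fixed loop and tracks several targets with Kalman–Bucy filters. We ask when the time it spends at each target can be chosen to minimize the steady-state average estimation error globally. If the targets are scalar, each is visited once, and the sensing quality first rises and then falls during a visit, we prove that the error accumulated over a loop is strictly convex in the holding times. The average error then has no suboptimal stationary point. If targets may be visited twice, choosing the durations is strongly NP-hard. We also show that an existing online scheme for this task can have only rest points whose cost is doubly exponential in the travel time, while the optimum is singly exponential. We give a correction that converges globally in the convex case.

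## I. Introduction

In Persistent Monitoring (PM), a mobile sensor returns again and again to targets whose states evolve at random. Staying at one target improves its estimate while all the others deteriorate. A planner must therefore choose both a route and the duration of each visit.

Hall, Cassandras and Andersson [1] study this problem in an environment whose regions have different agent dynamics. They fix the route offline and then tune the durations online, using the shadow prices of local Optimal Control Problems (OCPs). Convergence is supported by simulations. The design treats the route as the hard part and the durations as a matter for gradient descent. In this paper we ask whether that is justified: once the route is fixed, can the best durations be found, and does the online scheme find them?

For the average error, Pinto et al. [2] compute steady-state gradients and seek locally optimal trajectories. Le Ny, Feron and Dahleh [3] obtain global results by convex programming, but their sensors switch instantaneously. The closest results that include travel times concern the *peak* error, with sensing that is either on or off. For one visit per target, Pinto et al. find the optimal durations for a given period [4], and for scalar targets they show that the resulting cost is unimodal in the period [5]. Their method equalizes the peaks of the targets, which is specific to that cost. We know of no earlier global optimality or hardness result for the durations under the average cost with travel times. We establish:

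- a lower bound on the cost of every rest point of the scheme in [1], for expanding targets of any dimension;
- strict convexity for scalar targets visited once, allowing position-dependent sensing. This gives a globally convergent scheme and, for uniform sensing and constant drifts, a convex formulation of the switching-point problem left open in [1];
- strong NP-hardness for scalar targets visited at most twice.

Sec. II sets up the model and Sec. III examines the scheme of [1]. Secs. IV and V treat sequences without and with revisits. Sec. VI works through an example, and Sec. VII lists open questions. The two longer proofs are in the appendices.

## II. Problem Formulation

We use the model of [1]. The mission space is divided into closed convex polygons $S_r$. In $S_r$ the agent obeys $\dot a=f_r(a)+u$ with $\|u\|\le1$. There are $M\ge2$ targets, in distinct regions. The error covariance of target $i$ satisfies

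$$
\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^\top+Q_i-\gamma_i^2(a)\,\Omega_iH_i^\top R_i^{-1}H_i\Omega_i. \tag{1}
$$

Here $Q_i,R_i\succ0$, the pair $(A_i,H_i)$ is observable, and $\gamma_i\in[0,1]$ is the sensing quality.

A *loop* follows a sequence $(i_1,\dots,i_K)$ containing every target. Visit $k$ joins an entrance point to a departure point within the region of target $i_k$, and senses only that target. Its *monitoring duration* is $\tau_k\ge\delta_k>0$, where $\delta_k$ is the minimum crossing time. It is followed by a *switching trajectory* of duration $\Delta_k\ge0$, on which nothing is sensed. With $\Omega_i$ the periodic solution of (1), put

$$
T=\sum_k(\tau_k+\Delta_k),\qquad U=\sum_i\operatorname{tr}\Omega_i,\qquad N=\int_0^TU\,dt,\qquad J=\frac NT.
$$

The task is to minimize $J$ over the durations.

Sensing is *uniform* if each $\gamma_i$ equals one throughout its region. For a *scalar* target we drop the index and write (1) as

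$$
\dot\Omega=2A\Omega+Q-g(t)\Omega^2, \tag{2}
$$

with *gain* $g=\gamma^2H^\top R^{-1}H$.

We record two elementary facts about (2). First, $\Omega=e_1/e_2$, where

$$
\dot e=\begin{pmatrix}A&Q\\ g&-A\end{pmatrix}e. \tag{3}
$$

If $\int_0^Tg>0$, the transition matrix $(l_{ij})$ of one loop has positive entries and determinant one. The induced map on $\log\Omega$ has derivative in $(0,\,1/(1+2l_{12}l_{21})]$, so it is a contraction. Hence the positive periodic solution is unique and depends smoothly on the durations.

Second, for a constant gain $g>0$ with positive equilibrium $\Omega_\infty$,

$$
\Omega(t)\le\Omega_\infty+\frac1{gt+1/\Omega(0)}, \tag{4}
$$

because $\dot\Omega\le-g(\Omega-\Omega_\infty)^2$ whenever $\Omega\ge\Omega_\infty$.

## III. Rest Points of the Online Scheme

The local OCP [1, (8)] minimizes $\int U\,dt$ over visit $k$, given the duration, the end points and the covariances on entry. Let $M_k^*(\tau_k)$ be its value and $m_k=dM_k^*/d\tau_k$ its shadow price. The projected update based on [1, (14)] is

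$$
\tau_k\leftarrow\max\{\delta_k,\ \tau_k-\epsilon\,(m_k-J)/T\},\qquad\epsilon>0. \tag{5}
$$

A *rest point* is a steady-state loop whose visits solve their local OCPs and whose durations are unchanged by (5). The two variants of the scheme in [1] have the same rest points.

We only use that $m_k$ is at most the upper right derivative of $M_k^*$. This also holds when $m_k$ is a subgradient supplied by strong duality.

**Theorem 1.** *Suppose that*

1. *$A_i+A_i^\top\succeq\mu I$ and $\operatorname{tr}Q_i\ge q$ for all $i$, with $\mu,q>0$;*
2. *the drift of each target region has norm at most one at its departure points;*
3. *some $\Delta_k$ is positive.*

*Let $\lambda=\frac1K\sum_k(e^{\mu\Delta_k}-1)$. Then every rest point satisfies*

$$
T\ge\frac{K\lambda}{\mu},\qquad J\ge\frac q{\mu K}\cdot\frac{e^\lambda-1-\lambda}{\lambda}. \tag{6}
$$

*Proof.* At a rest point, $m_k\ge J$ for all $k$. Let $t_k$ be the $k$th departure time. By assumption 2, an optimal visit can be prolonged by holding at its departure point. Therefore

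$$
M_k^*(\tau_k+h)\le M_k^*(\tau_k)+hU(t_k)+o(h)\qquad(h\downarrow0),
$$

and so $U(t_k)\ge m_k\ge J$.

An unobserved target satisfies $\frac d{dt}\operatorname{tr}\Omega_i\ge\mu\operatorname{tr}\Omega_i+q$. Thus $U(t_k+t)\ge Je^{\mu t}$ for $0\le t\le\Delta_k$. Integrating over the switching trajectories gives $JT\ge JK\lambda/\mu$, which is the first bound.

Some $k$ has $\tau_k+\Delta_k\ge T/K$, and a target other than $i_k$ is unobserved throughout that time. With $\lambda'=\mu T/K\ge\lambda$,

$$
J\ge\frac1T\int_0^{T/K}\frac q\mu(e^{\mu t}-1)\,dt=\frac q{\mu K}\cdot\frac{e^{\lambda'}-1-\lambda'}{\lambda'}.
$$

The last fraction is increasing in $\lambda'$. ∎

**Remark 1 (Interpretation of the bound).** Under uniform sensing, $m_k=U(t_k)$. The scheme then aims to leave when the current error equals the average error, much as in Charnov's marginal value rule for foraging [6]. That rule presumes that lingering does not affect later stages. Here it raises the covariances that they inherit. The price $m_k$ omits this effect, even in steady state.

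## IV. Sequences Without Revisits

We call a visit *monotone* if it consists of

1. a fixed approach, along which the gain is nondecreasing with values in $[0,\bar g]$;
2. a hold of variable duration $x\ge0$ at gain $\bar g$;
3. a fixed exit, along which the gain is nonincreasing with values in $[0,\bar g]$.

The gain may jump, and the approach or the exit may have zero length. We require the gain to have positive integral over the two together. The decision variables are now the *holding times* $x_k$, which differ from the $\tau_k$ by constants.

Consider a scalar target with one monotone visit per loop, followed by an absence of length $s>0$. Let $F(x,s)=\int_0^T\Omega\,dt$. As in [3], we pass to the information $Y=1/\Omega$, for which

$$
\dot Y=g-\rho(Y),\qquad\rho(Y)=2AY+QY^2.
$$

The running cost is $c(Y)=1/Y$. Along the periodic solution, define the periodic adjoint $\sigma$ and the Hamiltonian $h$ by

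$$
\dot\sigma=\rho'(Y)\sigma+c'(Y),\qquad h=c(Y)-\sigma\,(g-\rho(Y)). \tag{7}
$$

Appendix I shows that $\sigma$ exists and is unique. Differentiation shows that $h$ is constant wherever $g$ is. Write $\alpha$ for its value on the hold (evaluated with $g=\bar g$ if $x=0$) and $\beta$ for its value on the absence.

**Theorem 2.** *Suppose that*

1. *all targets are scalar, with $A_i$ of any sign;*
2. *each target is visited exactly once per loop;*
3. *all visits are monotone.*

*Then each $F_i$ has gradient $(\alpha_i,\beta_i)$ and a positive definite Hessian. Consequently, $N$ is strictly convex in $x\in[0,\infty)^M$, and*

$$
T\,\frac{\partial J}{\partial x_k}=\alpha_k+\sum_{i\ne k}\beta_i-J, \tag{8}
$$

$$
\nabla J(x)^\top(x-x')>\frac{T(x')}{T(x)}\bigl(J(x)-J(x')\bigr)\quad\text{for }x\ne x'. \tag{9}
$$

*In particular, a first-order stationary point of $J$ on any convex set of holding times is its unique global minimizer there.*

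The proof is given in Appendix I. Expressing first derivatives through Hamiltonians is standard in switching-time optimization [7], and passing from convex $N$ to the ratio $N/T$ is standard in fractional programming [8]. The new point is the sign of the Hessian.

**Remark 2 (Interpretation of assumption 3).** Under uniform sensing every visit has a gain of this form, so Theorem 2 applies to the duration problem [1, (13)] itself. The same is true if the target regions have no drift and $\gamma_i$ is a nonincreasing function of the distance to the target, for all durations long enough to pass through the target. Indeed, going straight to the target, holding, and going straight out maximizes the gain at every instant, and so solves the local OCP.

More generally, straight approaches and exits through a maximizer of $\gamma_i$ are monotone whenever $\gamma_i$ has convex superlevel sets. In that generality, keeping them fixed restricts the problem of [1].

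**Remark 3 (Closed form).** Under uniform sensing, let $\overline\Omega$ and $\underline\Omega$ be the variances on entrance and departure. At both instants, $\beta-\alpha=\bar g\sigma$ and $\beta=\Omega+\sigma\rho(1/\Omega)$. Solving gives

$$
\beta-\alpha=\frac{\bar g\,\overline\Omega^{\,2}\,\underline\Omega^2}{2A\overline\Omega\,\underline\Omega+Q(\overline\Omega+\underline\Omega)}.
$$

By (8), an optimal loop equalizes this quantity over all targets with $x_k>0$. When the two variances coincide, it reduces to the Whittle index $\bar g\Omega^3/(2(A\Omega+Q))$ of [3].

Equation (8) shows how to repair (5): replace $m_k$ by $\alpha_k+\sum_{i\ne k}\beta_i$. The periodic solution is the fixed point of the map induced by (3), so the agent need not wait for steady state to evaluate this price.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\Pi$ be the projection onto a box $[0,\bar x]^M$. After loop $n$, set*

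$$
x^{n+1}=\Pi\bigl(x^n-\epsilon_n\nabla J(x^n)\bigr),\qquad\epsilon_n>0,\quad\sum\epsilon_n=\infty,\quad\sum\epsilon_n^2<\infty.
$$

*From any initial point of the box and any positive initial variances, $x^n$ converges to the minimizer $x^*$ of $J$ on the box. The average error actually incurred on loop $n$ converges to $J(x^*)$.*

*Proof.* By (9) and compactness, there are constants $b,C>0$ such that

$$
\|x^{n+1}-x^*\|^2\le\|x^n-x^*\|^2-b\epsilon_n\bigl(J(x^n)-J(x^*)\bigr)+C\epsilon_n^2.
$$

Hence $\|x^n-x^*\|$ converges and $\liminf J(x^n)=J(x^*)$. Uniqueness of the minimizer gives $x^n\to x^*$.

For any target, let $d_n$ be the distance from $\log\Omega$ at the start of loop $n$ to its periodic value under $x^*$. The contraction of Sec. II is uniform on the box, so $d_{n+1}\le b'd_n+o(1)$ with $b'<1$. Thus $d_n\to0$, and the costs converge by continuity. ∎

The switching points can be optimized along with the durations. As in the local OCP of [1], a segment assigned to a region may use the boundary of that region.

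**Corollary 2.** *Assume scalar targets, uniform sensing, and a constant drift of any magnitude in each region. Fix a cyclic sequence of regions that contains each target region once. Minimizing $J$ over all trajectories that follow this sequence and spend positive time in each target region amounts to minimizing a convex function divided by a positive linear function over a convex set. Every local minimizer of this program is global.*

*Proof.* Let the $j$th segment run from $b_j\in S_{r_{j-1}}\cap S_{r_j}$ to $b_{j+1}$ in time $t_j$. Such a segment exists exactly when

$$
\|b_{j+1}-b_j-t_jf_{r_j}\|\le t_j.
$$

Necessity follows by integrating the control, and sufficiency by using a constant control. These constraints are convex.

If segment $j(i)$ visits target $i$, then $T=\sum_jt_j$ and $N=\sum_i\tilde F_i(t_{j(i)},T-t_{j(i)})$. Here $\tilde F_i$ is the accumulated variance as a function of the sensed and unsensed times. Theorem 2, applied with an arbitrarily short approach at full gain, shows that $\tilde F_i$ is convex on $(0,\infty)^2$. Hence $N$ is convex, and the non-strict form of (9) holds in the variables $(b,t)$. ∎

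## V. Sequences With Revisits

Revisits arise naturally in [1], because a fastest path between two targets may cross the region of a third. Allowing them changes the complexity of the problem.

**Theorem 3.** *The following problem is strongly NP-hard. The input consists of*

1. *scalar targets under uniform sensing, with rational $A_i\le0$, $Q_i>0$ and $\bar g_i>0$;*
2. *a visiting sequence in which each target appears once or twice;*
3. *positive rationals $\delta_k$, $\Delta_k$ and $\theta$.*

*The question is whether some $\tau\ge\delta$ has $J(\tau)\le\theta$.*

Appendix II contains the reduction. It rests on the fact that the cost of a twice-visited target can be either convex or concave in the time between its visits, depending on the gain.

**Remark 4 (Scope).** The sequence and the switching durations are inputs. We do not claim that the hard instances arise from a shortest tour.

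## VI. Numerical Example

Take two targets with $A=\frac12$ and $Q=\bar g=1$ under uniform sensing. Let $\delta_k=1$ and $\Delta_k=\Delta\ge3$.

First consider the loop $\tau=(1,1)$. By (4), the variance on departure is below $2.62$. During the absence, $\Omega+1$ grows by the factor $e^{1+2\Delta}$. Put $P=3.62\,e^{1+2\Delta}$. Integrating over the absence, and using (4) over the visit, gives

$$
J(1,1)\le\frac{P+1.62+\log P}{1+\Delta}=O(e^{2\Delta}).
$$

Theorem 1 applies with $\mu=q=1$ and $\lambda=e^\Delta-1$. Every rest point of (5) therefore has

$$
J\ge\exp\bigl(e^\Delta-\Delta-O(1)\bigr).
$$

For $\Delta=3$ the bounds are as follows.

| Loop | Cost |
|---|---|
| $\tau=(1,1)$ | below $1000$ |
| Limit of the scheme in Corollary 1 | below $1000$ |
| Any rest point of (5) | above $5\times10^6$ |

Rest points do exist here. Along $\tau_1=\tau_2=\tau$ the two prices agree. At $\tau=1$ we have $m_k<J$, since otherwise this loop would be a rest point violating (6). As $\tau\to\infty$, we have $m_k/J\sim(\tau+\Delta)e^{-\Delta}\to\infty$. By continuity, $m_k=J$ for some $\tau$.

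## VII. Conclusion and Future Work

For scalar targets, the difficulty of choosing monitoring durations depends on the number of visits. With one monotone visit per target, the exact gradient leads to the global optimum. With up to two visits, the problem is strongly NP-hard. Local shadow prices can fail badly even in the first case, because they ignore the covariances passed on to later segments.

Theorem 2 extends by summation to targets that split into independent scalar modes. We have not proved it for coupled modes, or for general approaches and exits that are re-optimized together with the durations. It also remains open how well the durations can be approximated when there are revisits.

## Appendix I: Proof of Theorem 2

Fix one target and a point $(x,s)$. Claims 1 and 2 determine signs along the periodic solution. Claim 3 splits $F$ into two functions of one variable, and Claim 4 shows that both have positive second derivative.

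Put $v=g-\rho(Y)$, and let $\eta>0$ solve $\dot\eta=-\rho'(Y)\eta$ on $\mathbb R$. Since $\rho'=QY+\rho/Y$ and $\int_0^T\dot Y/Y\,dt=0$,

$$
\int_0^T\rho'(Y)\,dt=\int_0^T(QY+g/Y)\,dt>0.
$$

Thus $\eta$ decays exponentially, and the unique periodic adjoint is

$$
\sigma(t)=\frac1{\eta(t)}\int_t^\infty\frac{\eta}{Y^2}>0.
$$

Define

$$
z=v/\eta,\qquad\psi=\dot\sigma\eta,\qquad\chi=(c''+\sigma\rho'')\eta^2>0.
$$

By (7), $\dot\sigma$ is Lipschitz. Differentiation gives

$$
dz=dg/\eta,\qquad\dot\psi=\chi z, \tag{10}
$$

where the first identity holds between measures and the second almost everywhere.

Call the approach and the exit *ramps*. For a ramp $[t_0,t_1]$, let $g^-,g^+\in\{0,\bar g\}$ be the gains of the preceding and following phases. Let $v^-,z^-$ be the values at $t_0$ computed with $g^-$, and $v^+,z^+$ those at $t_1$ computed with $g^+$. This convention covers phases of zero length.

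**Claim 1.** *On each ramp, $z$ is monotone and lies between $z^-$ and $z^+$. On the approach $z^-<0<z^+$, and on the exit $z^->0>z^+$.*

*Proof.* By (10), $z$ is nondecreasing on the approach, nonincreasing on the exit, and constant on the other two phases. If $z\le0$ on the hold, then $\dot Y\le0$ over a whole period. If $z\ge0$ on the absence, then $\dot Y\ge0$ over a whole period. In either case periodicity makes $Y$ constant, and hence $g$ constant almost everywhere. This contradicts $s>0$ and $\int g>0$. ∎

**Claim 2.** *The approach contains a time at which $\psi<0$, and the exit contains a time at which $\psi>0$.*

*Proof.* By Claim 1, there are $t_a$ in the approach and $t_e$ in the following exit such that $z\le0$ on $(t_e-T,t_a)$ and $z\ge0$ on $(t_a,t_e)$. By (10), $t_a$ minimizes $\psi$ over $[t_e-T,t_e]$, and $t_e$ maximizes it over $[t_a,t_a+T]$.

On each of these intervals $\psi$ is not identically zero, and $\int\psi/\eta=\int\dot\sigma=0$. So $\psi$ takes both signs on each. Hence $\psi(t_a)<0<\psi(t_e)$. ∎

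Now freeze the numbers $\alpha,\beta$ and let $(x,s)$ vary near the base point. Let $\xi_1,\xi_2$ be the values of $Y$ at the start of the approach and of the exit. Let $\Phi_j(\xi)$ be the terminal value, and $C_j(\xi)$ the cost, of ramp $j$ started from $\xi$.

By Claim 1, $v$ does not vanish on the hold or on the absence, end points included. Near the ranges of $Y$ on these phases we may therefore choose antiderivatives with

$$
V_{\rm on}'=\frac{c-\alpha}{\bar g-\rho},\qquad V_{\rm off}'=\frac{c-\beta}{-\rho}.
$$

By (7), along the base solution both satisfy

$$
V'=\sigma,\qquad V''=\frac{c'+\rho'V'}{v}=\frac{\dot\sigma}{v}. \tag{11}
$$

For a ramp, let $V^-$ and $V^+$ be the antiderivatives of the preceding and following phases. Set

$$
L_j(\xi)=V^-(\xi)+C_j(\xi)-V^+(\Phi_j(\xi)).
$$

**Claim 3.** *The map $(x,s)\mapsto(\xi_1,\xi_2)$ has invertible Jacobian, and*

$$
F-\alpha x-\beta s=L_1(\xi_1)+L_2(\xi_2).
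$$

*Proof.* Using $Y$ as the variable of integration,

$$
x=\int_{\Phi_1(\xi_1)}^{\xi_2}\frac{dY}{\bar g-\rho},\qquad s=\int_{\Phi_2(\xi_2)}^{\xi_1}\frac{dY}{-\rho}.
$$

These formulas give a smooth left inverse of the map. In the same way, the integral of $c-\alpha$ over the hold is $V_{\rm on}(\xi_2)-V_{\rm on}(\Phi_1(\xi_1))$. The integral of $c-\beta$ over the absence is $V_{\rm off}(\xi_1)-V_{\rm off}(\Phi_2(\xi_2))$. Adding $C_1+C_2$ proves the identity. ∎

**Claim 4.** *At the base point, $L_j'=0$ and $L_j''>0$ for $j=1,2$.*

*Proof.* Rescale $\eta$ so that $\eta(t_0)=1$, which changes none of the signs above. On the ramp, $\eta=\partial Y/\partial\xi$, and $\zeta=\partial^2Y/\partial\xi^2$ solves

$$
\dot\zeta=-\rho'\zeta-\rho''\eta^2,\qquad\zeta(t_0)=0.
$$

From (7),

$$
\frac d{dt}(\sigma\eta)=c'\eta,\qquad\frac d{dt}(\sigma\zeta)=c'\zeta-\sigma\rho''\eta^2.
$$

The first identity and (11) give

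$$
L_j'=\sigma(t_0)+\int_{t_0}^{t_1}c'\eta-\sigma(t_1)\eta(t_1)=0.
$$

The second identity and (11) give

$$
\begin{aligned}
L_j''&=\frac{\dot\sigma(t_0)}{v^-}+\int_{t_0}^{t_1}(c''\eta^2+c'\zeta)-\frac{\dot\sigma(t_1)\eta(t_1)^2}{v^+}-\sigma(t_1)\zeta(t_1)\\
&=\int_{t_0}^{t_1}\chi+\frac{\psi(t_0)}{z^-}-\frac{\psi(t_1)}{z^+}.
\end{aligned}
$$

Let $t_*$ be the time supplied by Claim 2. Integrating $\dot\psi=\chi z$ from $t_*$ to each end of the ramp yields

$$
L_j''=\int_{t_0}^{t_*}\chi\Bigl(1-\frac z{z^-}\Bigr)+\int_{t_*}^{t_1}\chi\Bigl(1-\frac z{z^+}\Bigr)+\psi(t_*)\Bigl(\frac1{z^-}-\frac1{z^+}\Bigr).
$$

By Claim 1, $z/z^\pm\le1$, so both integrals are nonnegative. The two factors of the last term are both negative on the approach and both positive on the exit. ∎

Claims 3 and 4 show that

$$
\nabla F=(\alpha,\beta),\qquad\nabla^2F=\sum_{j=1}^2L_j''\,\nabla\xi_j\nabla\xi_j^\top\succ0.
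$$

In the full loop, $N=\sum_iF_i(x_i,s_i)$, where $s_i$ is a positive constant plus $\sum_{k\ne i}x_k$. This proves strict convexity and (8).

Finally, $T$ is affine and $T\nabla J=\nabla N-J\nabla T$. For $x\neq x'$ we obtain

$$
\begin{aligned}
T(x)\nabla J(x)^\top(x-x')&>N(x)-N(x')-J(x)\bigl(T(x)-T(x')\bigr)\\
&=T(x')\bigl(J(x)-J(x')\bigr),
\end{aligned}
$$

which is (9). At a stationary point the left side is nonpositive for every feasible $x'$, so $J(x)<J(x')$. ∎

## Appendix II: Proof of Theorem 3

We first analyze one twice-visited target and then assemble the instance.

Take $A=0$ and $Q=1$. Let visit $j\in\{1,2\}$ have duration $\tau_j$ and gain $y_j/\tau_j$, and let it be followed by an absence $s_j$. By (3), the visit has transition matrix $\exp\left(\begin{smallmatrix}0&\tau_j\\y_j&0\end{smallmatrix}\right)$. After rescaling time on each visit to $[0,1]$, we see that the average variance is a smooth function of $(y_1,y_2,\tau_1,\tau_2,s_1,s_2)$ near $(y,y,0,0,0,1)$, for any $y>0$. Denote its value at $(y,y,0,0,s,1-s)$ by $\varphi_y(s)$.

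**Claim 5.** *We have*

$$
\varphi_y(0)=\frac12\sqrt{\frac{2+y}y},\qquad
\frac{\varphi_y'(0)}{\varphi_y(0)}=-\frac{3y}{2(2+y)},\qquad
\frac{\varphi_y''(0)}{\varphi_y(0)}=\frac{y(24+3y-2y^2)}{4(2+y)^2}.
$$

*Proof.* Put $s_1=s$, $s_2=1-s$ and $p=s_1s_2$. The transition matrix from the middle of the first absence to the middle of the second is

$$
\begin{pmatrix}d_2&b\\y&d_1\end{pmatrix},\qquad d_j=1+\frac{ys_j}2,\qquad b=\frac{2+yp}4.
$$

The matrix for the rest of the loop has $d_1$ and $d_2$ exchanged. The periodic midpoint variances are therefore $\sqrt{bd_1/(yd_2)}$ and $\sqrt{bd_2/(yd_1)}$. The variance is affine on each absence, so weighting these by $s_1$ and $s_2$ gives

$$
\varphi_y(s)=\Bigl(1+\frac y2-yp\Bigr)\sqrt{\frac{2+yp}{y(4+2y+y^2p)}}.
$$

At $p=0$, the first two derivatives of $\log\varphi_y$ with respect to $p$ are $-3y/(2(2+y))$ and $-y^2(9+y)/(2(2+y)^2)$. Substituting $p=s-s^2$ gives the claim. ∎

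For $y=2/3$ the second derivative is positive, and for $y=72/13$ it is negative. The values $\varphi_y(0)$ are $1$ and $7/12$, so both derivatives are rational in both cases.

**The graph problem.** Take a graph on $n$ vertices with independence number $\iota$, and an integer $2\le\nu\le n$. Deciding whether $\iota\ge\nu$ is NP-hard. We may assume that $n$ is large. All $O(\cdot)$ constants below are absolute.

Let $B$ be the identity plus the adjacency matrix. The Motzkin–Straus theorem [9], applied to the complementary graph, states that

$$
\min\Bigl\{x^\top Bx:\ x\ge0,\ \sum_ux_u=1\Bigr\}=1/\iota.
$$

For an interval $I=\{u,\dots,v\}\subseteq\{1,\dots,n\}$, put $x_I=\sum_{j\in I}x_j$ and

$$
c_I=B_{uv}-B_{u-1,v}-B_{u,v+1}+B_{u-1,v+1},
$$

with out-of-range entries equal to zero. Then $|c_I|\le2$, and telescoping gives $x^\top Bx=\sum_Ic_Ix_I^2$.

Discard the intervals with $c_I=0$. Let $y_I=2/3$ if $c_I>0$ and $y_I=72/13$ if $c_I<0$, and write $\varphi_I=\varphi_{y_I}$. Define

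$$
w_I=\frac{2c_I}{\varphi_I''(0)}>0,\qquad\ell_u=\sum_{I\ni u}w_I\varphi_I'(0)\le0.
$$

Thus $w_I=O(1)$ and $\ell_u=O(n^2)$.

**The instance.** Set

$$
\varepsilon=n^{-5},\quad\delta=\varepsilon^8,\quad W=\varepsilon^{-12},\quad\kappa=\varepsilon^{-20},\quad
\bar r=\frac{3W}{2(1-\varepsilon-n\delta)},\quad r_u=\bar r+\ell_u>0.
$$

There are three kinds of targets.

| Target | Visits | $A$ | $Q$ | $\bar g$ |
|---|---|---|---|---|
| One per vertex $u$ | 1 | $-\kappa/2$ | $2\kappa r_u$ | $\kappa/r_u$ |
| One per interval $I$ | 2 | $0$ | $w_I$ | $y_I/(w_I\delta)$ |
| Three clocks | 1 each | $0$ | $W$ | $\kappa$ |

For $u=1,\dots,n$ in turn, the agent visits the intervals starting at $u$, then vertex $u$, then the intervals ending at $u$. It visits the three clocks last. Thus $K=O(n^2)$.

All $\delta_k$ and $\Delta_k$ equal $\delta$, except that $\Delta_K=1-\varepsilon-(2K-1)\delta$. Let $x_u=\tau_u-\delta$ be the excess duration at vertex $u$, and let $Z$ be the total excess duration of all other visits. Then

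$$
T=1-\varepsilon+\sum_ux_u+Z. \tag{12}
$$

Let $J_{\rm int}$ be the total average variance of the interval targets. Define

$$
E=J_{\rm int}-\frac1T\sum_u\ell_u\tau_u\ge0,
$$

$$
D_0=2\sum_ur_u-\bar r+3W(1-\delta),\qquad D_1=\sum_Iw_I\varphi_I(0)=O(n^2).
$$

The threshold is $\theta=D_0+D_1+\varepsilon^2/(\nu-\frac12)$. All data are rationals whose numerators and denominators are bounded by a polynomial in $n$.

**Claim 6.** *For all feasible durations,*

$$
J\ge D_0+W\,\frac{(T-1)^2+Z}{4T}+E-O(\varepsilon^3).
$$

*If $T=1$ and $Z=0$, then $J=D_0+E+O(\varepsilon^3)$.*

*Proof.* The variance of vertex $u$ stays in $[r_u,2r_u]$. It approaches $r_u$ when sensed and $2r_u$ otherwise, at exponential rate at least $\kappa$. Its integral is therefore within $r_u/\kappa$ of $r_u(2T-\tau_u)$. By (12), $\sum_u\tau_u=T-(1-\varepsilon-n\delta)-Z$. So the vertices contribute to $J$ the amount

$$
2\sum_ur_u-\bar r+\frac{3W}{2T}+\frac{\bar rZ}T-\frac1T\sum_u\ell_u\tau_u+O(\varepsilon^3).
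$$

A clock sensed for time $\tau$ contributes at least $W(T-\tau)^2/(2T)\ge W(T/2-\tau)$. The three clocks together contribute at least $3WT/2-3W\delta-WZ$.

If $T=1$ and $Z=0$, this bound is exact up to $O(\varepsilon^4)$. Indeed, $W\delta^2=\varepsilon^4$. By (4), the variance on departure is at most $\varepsilon^4+\varepsilon^{12}$, and the integral over the visit is at most $\delta\varepsilon^4+\kappa^{-1}\log(1+\kappa\delta(W+1))$. This proves the second assertion.

In general, adding the contributions and using $\bar r\ge3W/2$ gives

$$
J\ge D_0+\frac W{2T}\bigl[3(T-1)^2+(3-2T)Z\bigr]+E-O(\varepsilon^3).
$$

It remains to show that the bracket is at least $\frac12((T-1)^2+Z)$. For $T\le5/4$ this is immediate. For $T>5/4$, (12) gives $Z\le\frac54(T-1)$, and hence $(3-2T)Z\ge Z-\frac52(T-1)^2$. ∎

**Claim 7.** *If $|T-1|\le\varepsilon^3$ and $Z\le\delta\varepsilon^3$, then $E=D_1+x^\top Bx+O(n^2\varepsilon^3)$.*

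*Proof.* By (12), $\sum_ux_u=\varepsilon+O(\varepsilon^3)$. Dividing the variance of interval target $I$ by $w_I$ gives the normalized target considered above. Its six parameters are within $O(\varepsilon^3)$ of $(y_I,y_I,0,0,x_I,1-x_I)$. Smoothness and Taylor's theorem give

$$
J_{\rm int}=\sum_Iw_I\varphi_I(x_I)+O(n^2\varepsilon^3)
=D_1+\sum_u\ell_ux_u+\sum_Ic_Ix_I^2+O(n^2\varepsilon^3).
$$

Also $T^{-1}\sum_u\ell_u\tau_u=\sum_u\ell_ux_u+O(n^2\varepsilon^3)$. Subtracting proves the claim. ∎

Suppose that $\iota\ge\nu$. Put $x_u=\varepsilon/\nu$ on an independent set of size $\nu$, and make all other excess durations zero. Then $T=1$ and $Z=0$. Claims 6 and 7 give

$$
J=D_0+D_1+\varepsilon^2\bigl(1/\nu+O(n^{-3})\bigr)\le\theta,
$$

because $1/(\nu-\frac12)-1/\nu\ge1/(2n^2)$.

Conversely, suppose that $J\le\theta$. Since $E\ge0$, Claim 6 gives $((T-1)^2+Z)/T=O(n^2\varepsilon^{12})$. For large $n$ this implies the hypotheses of Claim 7. The two claims and the Motzkin–Straus theorem then yield

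$$
\frac1\iota\le\frac1{\nu-\frac12}+O(n^{-3}).
$$

Since $1/(\nu-1)-1/(\nu-\frac12)\ge1/(2n^2)$, it follows that $\iota\ge\nu$. ∎
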